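# AN ACCELERATED METHOD OF FEASIBLE DIRECTIONS FOR CONVEX PROBLEMS WITH SMOOTH CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

A method is constructed for convex programming problems whose constraints have Lipschitz gradients and satisfy Slater's condition. It starts from any admissible point. Every further point at which it evaluates the functions is strictly admissible and better than the preceding one. On a bounded set, the error after $N$ evaluations is $O(1/N^2)$ if the objective is linear or explicitly given. A smooth part of the objective known only through evaluations adds a term $O(1/N)$, which does not involve the constraints. In unrestricted dimension, the resulting worst-case bound is optimal in order among deterministic methods that never evaluate at an inadmissible or worse point. A linear rate is obtained for strongly convex objectives.

## 1. STATEMENT OF THE PROBLEM

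We study the problem

$$F^*=\min\{F(x)=f(x)+h(x):\ g(x)\le 0,\ x\in Q\}. \tag{1.1}$$

The set $Q\subseteq\mathbb R^n$ is convex and closed, and $h$ is a finite convex function on $\mathbb R^n$, possibly non-smooth. Both are given explicitly. The function $f$ and the components of $g=(g_1,\dots,g_m)$ are convex and differentiable. Their gradients are Lipschitz on $Q$, with known constants $L_0\ge0$ for $f$ and $L>0$ for each $g_i$. A common constant $L$ can always be arranged by rescaling the constraints.

Information about $f$ and $g$ is obtained only by *evaluations*, each of which returns their values and gradients at one point. We count evaluations and assume that explicitly given auxiliary convex problems are solved exactly.

Suppose that a solution $x^*$ exists and that Slater's condition holds. Put $e=(1,\dots,1)$. With any $\bar x\in Q$ and $\sigma>0$ such that $g(\bar x)\le-\sigma e$ we associate the number

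$$\Lambda=[F(\bar x)-F^*]/\sigma. \tag{1.2}$$

It bounds the sum of the Lagrange multipliers. The method will not need to know $\bar x$, $\sigma$ or $\Lambda$.

We require the sequence $x^0,x^1,\dots$ of **all** evaluated points to satisfy

$$x^k\in Q,\qquad g(x^k)\le0,\qquad F(x^{k+1})\le F(x^k). \tag{1.3}$$

A method with this property will be called a *strict method of feasible directions*. The requirement is natural when an evaluation means putting a plan into operation: no plan that is tried may violate the constraints or be worse than the plan it replaces.

The classical methods of feasible directions [2]–[4] impose (1.3) on the accepted points, but not on the trial points of a line search. Their characteristic difficulty is jamming near the boundary [5]. Antipin's interior linearization method [1], for $h=0$, projects a gradient step onto an intersection of balls lying in the admissible set. It needs no line search and satisfies (1.3) in full. The same scheme appears in [6] as the moving balls method. The error bound known for it in the convex case is of order $1/N$, with a coefficient containing the curvature of the constraints [7]; see also [8].

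Nesterov's acceleration [9] gives the rate $1/N^2$ for problems with functional constraints [10, 11], but these methods allow evaluations outside the admissible set. Monotone variants of acceleration [12] evaluate trial points and discard the bad ones. Admissibility without the descent requirement has been studied for radial methods [13], for noisy evaluations [14] and for accelerated continuous trajectories [15]. Under the present assumptions, we know of no earlier method satisfying (1.3) with a bound better than $1/N$, even for a linear objective.

We determine how fast a strict method can be. Let $Q$ have diameter at most $D$, and let $F(x^0)-F^*$ and $F(\bar x)-F^*$ be at most $\Delta$. For deterministic methods in unrestricted dimension, the best error that can be guaranteed after $N$ evaluations has the order

$$\min\left\{\Delta,\ \frac{L_0D^2}{N}+\frac{\Delta}{\sigma}\,\frac{LD^2}{N^2}\right\}. \tag{1.4}$$

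Thus (1.3) permits full acceleration with respect to the curvature of the constraints, and none with respect to the unknown curvature of the objective. The explicit part $h$ does not affect the rate.

Throughout, $\pi_P$ denotes projection onto $P$, and $c,C$ denote positive absolute constants. The linearizations at a point $y\in Q$ are

$$F_y(x)=f(y)+\langle\nabla f(y),x-y\rangle+h(x),\qquad g_y(x)=g(y)+\nabla g(y)(x-y).$$

For $x\in Q$ they satisfy

$$0\le F(x)-F_y(x)\le\frac{L_0}{2}|x-y|^2,\qquad 0\le g(x)-g_y(x)\le\frac L2|x-y|^2e. \tag{1.5}$$

We say that $x$ has *margin* $s$ if $g(x)\le-se$.

## 2. THE BASIC PROCESS

We start from the level method [16] in its accelerated form [17]. It uses three sequences. The points $z^k$ are successive projections onto linearized level sets, the points $u^k$ are their averages, and evaluations are made at points $y^k$ between $u^k$ and $z^k$.

With the usual preassigned averaging weights, $y^k$ can be far ahead of $u^k$ in objective value. If a new linearization then changes the direction, $y^{k+1}$ can be worse than $y^k$. Our change is to choose the weights so that the lead $F(u^k)-F(y^k)$ stays almost constant.

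The data are a convex compact set $X\subseteq Q$ of diameter at most $d$, an evaluated point $y^0\in X$, a desired decrease $\delta>0$, a target margin $s>0$, and $\tau\in(0,1)$. Put

$$t=F(y^0)-2\delta,\qquad u^0=z^0=y^0,\qquad \tau_0=\tau.$$

Step $k=0,1,\dots$ is as follows.

1. If $F(y^k)\le t+\delta$, stop with *success*.

2. Compute
$$P_k=\{z\in X:\ F_{y^k}(z)\le t,\ g_{y^k}(z)\le-se\},\qquad z^{k+1}=\pi_{P_k}(z^k). \tag{2.1}$$
Stop with *failure* if $P_k$ is empty or if $\sum_{j\le k}|z^{j+1}-z^j|^2>d^2$.

3. Put
$$u^{k+1}=u^k+\tau_k(z^{k+1}-u^k),\qquad y^{k+1}=u^{k+1}+\tau_{k+1}(z^{k+1}-u^{k+1}), \tag{2.2}$$
and evaluate at $y^{k+1}$. Here $\tau_{k+1}=0$ if $F_{y^k}(u^{k+1})\le t+\delta/2$. Otherwise $\tau_{k+1}$ is the root in $(0,\tau)$ of the scalar equation
$$F_{y^k}(u^{k+1})-F_{y^k}(y^{k+1})=\frac\delta4(\tau+\tau_{k+1}). \tag{2.3}$$

The output is the last evaluated point.

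The root in (2.3) exists and is unique. Indeed, the left-hand side is continuous and concave in $\tau_{k+1}$ and vanishes at zero. At $\tau_{k+1}=\tau$ it is at least $\tau[F_{y^k}(u^{k+1})-t]>\tau\delta/2$. Solving the equation requires no evaluations.

Let us see how the margin changes. Suppose that $\psi$ is a convex function with

$$\psi\le s\ \text{ on }X,\qquad g(y^0)\le-\psi(y^0)e. \tag{2.4}$$

Since $y^k=u^k+\tau_k(z^k-u^k)$ for all $k\ge0$, we have

$$u^{k+1}-y^k=\tau_k(z^{k+1}-z^k),\qquad |y^{k+1}-y^k|\le2\tau d. \tag{2.5}$$

Put $\beta_k=\frac12L\tau^2\sum_{j<k}|z^{j+1}-z^j|^2$. We claim that $g(u^k)+\psi(u^k)e\le\beta_ke$. For $k=0$ this is (2.4).

Assume it for $k$. Each component of $g_{y^k}+\psi e$ is convex, is at most $\beta_k$ at $u^k$, and is non-positive at $z^{k+1}$. It is therefore at most $\beta_k$ on the segment joining these points, which contains $u^{k+1}$ and $y^{k+1}$. At $u^{k+1}$, relations (1.5) and (2.5) give the claim for $k+1$. At $y^{k+1}$, since $\beta_k\le L\tau^2d^2/2$, they give

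$$g(y^{k+1})\le\left[-\psi(y^{k+1})+\tfrac52L\tau^2d^2\right]e. \tag{2.6}$$

The loss of margin over the whole process is thus of the second order in $\tau$. The number of evaluations is only of order $1/\tau$, although individual weights $\tau_k$ can be arbitrarily small.

**Lemma 1.** *Let $16L_0\tau d^2\le\delta$. The basic process stops after at most $9/\tau$ new evaluations, and $F(y^{k+1})<F(y^k)$ at every step. In the case of failure, the sets $P_k$ have no common point.*

Appendix 1 contains the proof.

## 3. THE METHOD FOR AN ARBITRARY ADMISSIBLE STARTING POINT

To keep the basic process admissible we need an initial margin. We cannot obtain it by retreating to a Slater point, because that point is unknown and may have a larger objective value.

We obtain it instead from (2.6), taking for $\psi$ a function that grows with the distance from the starting point. In a small ball we minimize so accurately that, as long as substantial improvement remains possible, the result cannot lie near the centre. The distance travelled multiplies the margin by four, and we pass to a ball four times larger. The total cost has the same order as the cost of the last ball.

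We call this construction a *cycle*. Its data are:

- a convex compact set $Y\subseteq Q$, of diameter at most $D$, containing $x^*$;
- an evaluated admissible point $y\in Y$;
- a lower bound $b\le F^*$, with *gap* $U=F(y)-b>0$;
- an integer $J\ge0$ satisfying
$$U\ge80\cdot2^{-J}L_0D^2. \tag{3.1}$$

Put $S=4^{-J}LD^2$. The current point always means the last evaluated point.

**A.** Find $z\in Y$ with $F_y(z)\le F(y)-2U/5$ and $g_y(z)\le-Se$. If there is none, go to C. Otherwise evaluate at $y+4^{-J}(z-y)$.

**B.** For $i=J,J-1,\dots,0$, put $\lambda=4^{-i}$ and let $v$ be the current point. If $v$ does not have margin $\lambda S/9$, go to C. Otherwise run the basic process $4(i+1)$ times, each time from the current point, with

$$X=\{x\in Y:|x-v|\le2\lambda D\},\qquad d=4\lambda D,\qquad s=\lambda S,\qquad \tau=\frac{2^{i-J}}{40(i+1)}. \tag{3.2}$$

The centre $v$ stays fixed during these runs. In run $l=0,\dots,4i+3$, take $\delta=(U/3)(2/3)^l$.

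**C.** Let $y'$ be the current point. Let $Z$ consist of $y$ and the points evaluated during the cycle. Define

$$\hat F=\max\Big\{b,\ \max_{\zeta\in Z}F_\zeta\Big\},\qquad \hat g=\max_{\zeta\in Z}g_\zeta,\qquad b'=\min\{\hat F(x):x\in Y,\ \hat g(x)\le0\}, \tag{3.3}$$

where the maximum of vectors is taken componentwise. Return $y'$ and $b'$.

We have $\hat g\le g$ on $Y$, and $\hat F\le F$ at admissible points. Hence $b\le b'\le F^*$.

**Lemma 2.** *A cycle makes at most $C_02^J$ evaluations, where $C_0$ is an absolute constant. Each is made at a strictly admissible point and strictly decreases $F$. If a point $w\in Y$ has margin $2S$, then*

$$F(y')-b'\le\tfrac45U+F(w)-F^*. \tag{3.4}$$

We can now define the method for a set $Q$ of diameter at most $D$. Take an admissible point $x^0$ and a number $b_0\le F^*$, for example $b_0=\min_QF_{x^0}$. Put $\Delta=F(x^0)-b_0$.

In round $J=0,1,2,\dots$, perform thirteen successive cycles with $Y=Q$ and this value of $J$. Each cycle uses the point and lower bound returned by the preceding one. Omit a cycle if (3.1) fails, and stop if the gap is zero.

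Number all evaluated points consecutively as $x^0,x^1,\dots$. If there are finitely many, continue the sequence by repeating the last one.

**Theorem 1.** *Let the assumptions of Section 1 hold, let $Q$ have diameter at most $D$, and let $x^0$ be any admissible point, possibly on the boundary. Every new evaluation is made at a strictly admissible point and strictly decreases $F$. For every Slater pair $(\bar x,\sigma)$ and every $N\ge1$,*

$$F(x^N)-F^*\le C\left[\frac{L_0D^2}{N}+\frac{\Lambda LD^2}{N^2}+\frac{\Delta}{N^4}\left(1+\frac{LD^2}{\sigma}\right)^2\right]. \tag{3.5}$$

The dimension, the number of constraints and the margin of $x^0$ do not appear in (3.5).

Since the Slater pair is arbitrary, the bound adapts to the true multipliers. The optimal value $V(\sigma)$ under the constraints $g\le-\sigma e$ is convex in $\sigma$. Its right derivative at zero is the maximum of $\langle e,p^*\rangle$ over the Lagrange multiplier vectors $p^*$ of (1.1) [18, Theorems 23.4 and 29.1]. This maximum is therefore the infimum of (1.2). When $L_0=0$, that is, when the objective is an explicit convex function plus a possibly unknown affine one, it follows that

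$$\limsup_{N\to\infty}N^2[F(x^N)-F^*]\le CLD^2\max_{p^*}\langle e,p^*\rangle.$$

Now suppose that $F-\frac\ell2|\cdot|^2$ is convex on $Q$ for a known $\ell>0$. We allow $Q$ to be unbounded, assume that $b_0\le F^*$ is given, and organize the rounds differently. If a round starts at $y$ with gap $W>0$, put

$$Y=\{x\in Q:|x-y|\le2\sqrt{2W/\ell}\},\qquad D^2=32W/\ell. \tag{3.6}$$

Perform one cycle for each of $J=0,1,2,\dots$, omitting it when (3.1) fails, until the gap is at most $0.9W$. Then start a new round.

**Theorem 2.** *Let the assumptions of Section 1 hold, let $F$ be strongly convex with known constant $\ell$, and let $x^0$ be admissible. Every new evaluation of the modified method is made at a strictly admissible point and strictly decreases $F$. For every Slater pair and $0<\varepsilon\le\Delta/2$, the accuracy $F(x^N)-F^*\le\varepsilon$ is reached with*

$$N\le C\left[\left(1+\frac{L_0}{\ell}+\sqrt{\frac{\Lambda L}{\ell}}\right)\ln\frac\Delta\varepsilon+\sqrt{\frac{L\Delta}{\ell\sigma}}\right]. \tag{3.7}$$

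Lemma 2 and both theorems are proved in Appendix 2.

For comparison, the estimate in [1, Theorem 4] corresponds to a coefficient of the logarithm of order $(1+P)\max\{L_0,L\}/\ell$. There $P$ is an assumed bound on the sums of the multipliers of the auxiliary problems. In (3.7), the multipliers and the curvature of the constraints occur only under square roots.

## 4. THE POINT OF VIEW OF COMPLEXITY

Fix $L_0\ge0$ and positive $L,D,\Delta,\sigma$. Let $\mathcal P$ be the class of problems (1.1), in all dimensions, with the following properties:

- the assumptions of Section 1 hold and $Q$ has diameter at most $D$;
- the given admissible point satisfies $F(x^0)-F^*\le\Delta$;
- some $\bar x\in Q$ has margin $\sigma$ and satisfies $F(\bar x)-F^*\le\Delta$.

A deterministic method chooses each point from $Q,h,x^0$, the five parameters and the results of earlier evaluations. Let $E_N$ be the infimum of $\sup_{\mathcal P}[F(x^N)-F^*]$ over the deterministic methods that satisfy (1.3) on every problem of $\mathcal P$.

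**Theorem 3.** *For all values of the parameters and all $N\ge1$, the ratio of $E_N$ to expression* (1.4) *lies between two positive absolute constants.*

The proof occupies Appendix 3. The main content is the upper bound, which follows from Theorem 1. The lower bounds adapt known arguments. The term $1/N^2$ comes from the resisting oracle of [19], smoothed as in [20]. The term $1/N$ arises because guaranteed descent forces short steps on a linear piece of the objective. The related fact that gradient descent cannot be accelerated without long steps is discussed in [21, Section 6.1.1]. This term depends on imposing descent at every evaluation, and need not be present if worse trial points are allowed.

The results concern the number of evaluations. The absolute constants are large, and we have not tried to reduce them. Each step requires the projection (2.1), and each cycle requires the larger problem (3.3). We do not assert that (3.7) is optimal. Without strong convexity we prove convergence of the objective values, whereas [1] also gives convergence of the points.

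## Appendix 1

**Proof of Lemma 1.** If $w$ belongs to all the sets $P_k$ constructed, then

$$|z^{k+1}-w|^2\le|z^k-w|^2-|z^{k+1}-z^k|^2.$$

The sum in step 2 then cannot exceed $|z^0-w|^2\le d^2$, so failure is impossible. This gives the last assertion.

Write $F_k=F_{y^k}$. On the part of $X$ within distance $2\tau d$ of $y^k$, the function $F-F_k$ has a gradient of norm at most $2L_0\tau d\le\delta/(8d)$. For any two points $x,x'$ of this set,

$$\big|[F(x)-F(x')]-[F_k(x)-F_k(x')]\big|\le\frac{\delta}{8d}|x-x'|. \tag{A1.1}$$

By (2.2) and (2.5), the set contains $u^k,y^k,u^{k+1},y^{k+1}$.

If $\tau_{k+1}=0$, then (A1.1) and $F_k(y^k)=F(y^k)$ give

$$F(y^{k+1})\le t+\delta/2+\delta/8<t+\delta<F(y^k).$$

Such a step decreases $F$ and is followed by a successful stop. All other steps will be called regular.

Put $\rho_k=F(u^k)-F(y^k)$. We have $\rho_0=0$. If $k\ge1$ and step $k-1$ was regular, then (2.3) and (A1.1), both at that step, imply

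$$\frac{\delta\tau}{4}+\frac{\delta\tau_k}{8}\le\rho_k\le\frac{\delta\tau}{4}+\frac{3\delta\tau_k}{8}. \tag{A1.2}$$

The upper bound also holds for $k=0$.

Consider a regular step $k$, and put $A_k=F_k(u^k)-F_k(u^{k+1})$. We need two lower bounds for $A_k$.

First, $F_k(u^k)\ge F(y^k)$. For $k=0$ this is an equality. For $k\ge1$ it follows from

$$F_k(u^k)-F(y^k)\ge\rho_k-\delta\tau_k/8>0.$$

Since $F(y^k)>t+\delta$ and $F_k(z^{k+1})\le t$, convexity gives

$$A_k\ge\tau_k[F_k(u^k)-F_k(z^{k+1})]\ge\delta\tau_k. \tag{A1.3}$$

Second, the points $u^k,u^{k+1},y^{k+1}$ lie on the segment from $u^k$ to $z^{k+1}$, at the parameter values $0$, $\tau_k$ and $\tau_k+(1-\tau_k)\tau_{k+1}$. The mean rate of decrease of a convex function on the first of two adjacent intervals is at least that on the second. By (2.3),

$$\frac{A_k}{\tau_k}\ge\frac{F_k(u^{k+1})-F_k(y^{k+1})}{(1-\tau_k)\tau_{k+1}}\ge\frac{\delta\tau}{4\tau_{k+1}}. \tag{A1.4}$$

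Combining (A1.1)–(A1.4), we obtain

$$\begin{aligned}
F(y^k)-F(y^{k+1})&=F(u^k)-F(u^{k+1})-\rho_k+\rho_{k+1}\\
&\ge A_k-\frac{\delta\tau_k}{8}-\frac{3\delta\tau_k}{8}
\ \ge\ \frac{A_k}{2}\ \ge\ \frac{\delta\tau}{8}\,\frac{\tau_k}{\tau_{k+1}}>0.
\end{aligned}$$

The product of the ratios $\tau_k/\tau_{k+1}$ over the first $K$ regular steps is $\tau_0/\tau_K\ge1$. The inequality between the arithmetic and geometric means therefore yields

$$F(y^0)-F(y^K)\ge K\delta\tau/8.$$

A further evaluation is made only if the left-hand side is less than $\delta$, so only if $K<8/\tau$. The total is at most $8/\tau+1\le9/\tau$. ∎

## Appendix 2

**Proof of Lemma 2.** *Descent and cost.* Put $\lambda=4^{-J}$, so that $S=\lambda LD^2$. By convexity, (1.5) and (3.1), the point $x$ evaluated in A satisfies

$$g(x)\le\left(-\lambda S+\tfrac12L\lambda^2D^2\right)e=-\tfrac12\lambda Se,\qquad F(x)\le F(y)-\tfrac25\lambda U+\tfrac12L_0\lambda^2D^2<F(y).$$

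In particular, it passes the margin test in B for $i=J$.

For the runs with index $i$, relations (3.1) and (3.2) give

$$16L_0\tau d^2\le6.4\cdot8^{-i}2^{-J}L_0D^2\le0.08\cdot8^{-i}U\le\frac{8U}{81}\left(\frac{16}{81}\right)^i.$$

The last number is the smallest $\delta$ used in these runs. Thus Lemma 1 applies, and every evaluation strictly decreases $F$. The number of evaluations is at most

$$1+\sum_{i=0}^J4(i+1)\cdot360(i+1)2^{J-i}\le C_02^J.$$

*Admissibility.* Suppose that the margin test for index $i$ has been passed, and put $\lambda=4^{-i}$. The function

$$\psi(x)=\frac{\lambda S}{9}\left(1+\frac{4|x-v|}{\lambda D}\right)$$

satisfies (2.4) for the first run. The loss in (2.6) equals

$$\eta=\tfrac52L\tau^2d^2=\frac{\lambda S}{40(i+1)^2}.$$

By induction, $\psi-l\eta$ satisfies (2.4) for run $l$. There are $4(i+1)$ runs, so every point evaluated in them satisfies

$$g(x)\le[-\psi(x)+\lambda S/10]e<0. \tag{A2.1}$$

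Let $v'$ be the current point after these runs. If $|v'-v|>\lambda D$, then (A2.1) shows that $v'$ has margin $4\lambda S/9$. It therefore passes the test for index $i-1$, when $i\ge1$.

*Reduction of the gap.* If $F(y')\le F(y)-U/5$, then (3.4) follows from $b'\ge b$. Assume from now on that $F(y')>F(y)-U/5$. We show that no point $a\in Y$ satisfies

$$\hat F(a)\le F(y)-2U/5,\qquad \hat g(a)\le-Se. \tag{A2.2}$$

Suppose that there is such a point. Then the system in A is solvable, so the test for $i=J$ is passed. Take any index $i$ for which the test is passed, and suppose that $|v'-v|\le\lambda D$.

The point $a'=v'+\lambda(a-v')$ belongs to the set $X$ in (3.2). The point $v'$ is admissible, and $F(v')\ge F(y')>\hat F(a)+U/5$. By convexity,

$$\hat g(a')\le-\lambda Se,\qquad \hat F(a')<F(v')-\lambda U/5. \tag{A2.3}$$

On the other hand, we claim that at the start of run $l$ the current value of $F$ exceeds $\hat F(a')$ by at most $U(2/3)^l=3\delta$. For $l=0$ this follows from $\hat F\ge b$.

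A successful run reduces the bound to $2\delta$. After a failed run, Lemma 1 shows that $a'$ lies outside some $P_k$. By (A2.3) it satisfies the linearized constraints defining $P_k$, so $\hat F(a')\ge F_{y^k}(a')>t$. The excess is again at most $2\delta$, and the claim follows by induction.

After all the runs we have

$$F(v')-\hat F(a')\le U(16/81)^{i+1}<\lambda U/5,$$

contrary to (A2.3). Hence $|v'-v|>\lambda D$ for every index whose test is passed. All the tests are then passed. For $i=0$ we obtain $|v'-v|>D$, which is impossible in $Y$. Thus (A2.2) has no solution.

Let $\hat x$ attain the minimum in (3.3). The midpoint of $\hat x$ and $w$ satisfies the second inequality of (A2.2), so it violates the first. Consequently,

$$\tfrac12[b'+F(w)]>F(y)-2U/5.$$

It follows that

$$F(y')-b'\le F(y)-b'<\tfrac45U+F(w)-F(y),$$

which implies (3.4). ∎

**Proof of Theorem 1.** Admissibility and descent follow from Lemma 2. The gap never increases.

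If $2S\le\sigma$, the point $w=x^*+(2S/\sigma)(\bar x-x^*)$ lies in $Q$ and satisfies

$$g(w)\le-2Se,\qquad F(w)-F^*\le2\Lambda S. \tag{A2.4}$$

Let $U_J$ be the gap at the start of round $J$, taken to be zero if the method has stopped. Let $J_0$ be the least non-negative integer with $2\cdot4^{-J_0}LD^2\le\sigma$. Then

$$4^{J_0}\le1+8LD^2/\sigma. \tag{A2.5}$$

Take $J\ge J_0$. If a cycle of round $J$ is omitted, the gap is already below $80\cdot2^{-J}L_0D^2$. Otherwise we apply (3.4) and (A2.4) thirteen times and use $(4/5)^{13}<1/16$. In both cases,

$$U_{J+1}\le\frac{U_J}{16}+10\cdot4^{-J}\Lambda LD^2+80\cdot2^{-J}L_0D^2.$$

For $J\le J_0$ we have $U_J\le\Delta$. By induction, for every $J\ge0$,

$$U_J\le16^{J_0-J}\Delta+54\cdot4^{-J}\Lambda LD^2+183\cdot2^{-J}L_0D^2. \tag{A2.6}$$

The rounds preceding round $J$ make at most $13C_0(2^J-1)$ new evaluations. Choose the largest $J$ for which this number is at most $N$. Then $F(x^N)-F^*\le U_J$ and $2^J>N/(26C_0)$. Substituting in (A2.6) and using (A2.5) gives (3.5). ∎

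**Proof of Theorem 2.** Every admissible $x$ satisfies $\frac\ell2|x-x^*|^2\le F(x)-F^*$. Hence the set (3.6) contains all admissible points with $F(x)-F^*\le W$. In particular it contains $x^*$, so Lemma 2 applies and gives admissibility and descent.

Until a round ends, its gap lies in $(0.9W,W]$. Suppose that the round reaches an index $J$ for which

$$2^J\ge\frac{3000L_0}{\ell},\qquad 4^J\ge\frac{64LW}{\ell\sigma},\qquad 4^J\ge\frac{640\Lambda L}{\ell}.$$

The first inequality implies (3.1). The second gives $2S\le\sigma$, and the third gives $2\Lambda S\le W/10$. The point $w$ in (A2.4) therefore belongs to $Y$. By (3.4), this cycle reduces the gap to at most $0.9W$ and ends the round.

Summing the costs $C_02^J$ up to the first such index, we find that a round makes at most

$$C\left(1+\frac{L_0}{\ell}+\sqrt{\frac{\Lambda L}{\ell}}+\sqrt{\frac{LW}{\ell\sigma}}\right)$$

evaluations. In round $r=0,1,\dots$ we have $W\le0.9^r\Delta$. Thus $C\ln(\Delta/\varepsilon)$ rounds suffice, and the last terms are bounded by a geometric series. This gives (3.7). ∎

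## Appendix 3

**Proof of Theorem 3.** *The upper bound.* Descent alone gives an error of at most $\Delta$. Also, $\Lambda\le\Delta/\sigma$ on $\mathcal P$.

Let $\sigma\le LD^2$, and apply Theorem 1 with $b_0=F(x^0)-\Delta$. Put $q=LD^2/(\sigma N^2)$. The last term in brackets in (3.5) is at most $4\Delta q^2$. If $q\le1$, this is at most $4\Delta q$, as required. If $q>1$, expression (1.4) equals $\Delta$.

Let $\sigma>LD^2$. We make one preliminary step. Let $z$ minimize $F_{x^0}$ on $Q$ subject to $g_{x^0}\le-LD^2e$. The point $x^*+(LD^2/\sigma)(\bar x-x^*)$ satisfies these constraints. By (1.5), we have $g(z)<0$ and

$$F(z)\le F_{x^0}(z)+\tfrac12L_0D^2\le F^*+\Delta',\qquad \Delta'=\tfrac12L_0D^2+\Delta LD^2/\sigma.$$

Evaluate at $z$ if $F_{x^0}(z)+L_0D^2/2<F(x^0)$, and otherwise stay at $x^0$. In either case the current point $y$ has error at most $\Delta'$, which settles $N=1$.

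For $N\ge2$, apply Theorem 1 from $y$ with $b_0=F(y)-\Delta'$. At least $N/2$ evaluations remain, and the last term of (3.5) is at most $C\Delta'/N^4$. The required bound follows.

*The lower bound for the objective.* Let $L_0>0$. Take

$$Q=[0,D],\quad x^0=\bar x=0,\quad h=0,\quad g\equiv-\sigma,\quad f(x)=-\gamma x,\quad \gamma=\min\left\{\frac\Delta D,\frac{L_0D}{4N}\right\}.$$

On this problem a strict method produces $x^0\le x^1\le\cdots$. Fix $k$ and replace $f$ by

$$\tilde f(x)=-\gamma x+\tfrac12L_0\max\{x-x^k,0\}^2.$$

The new problem is in $\mathcal P$ and gives the same answers at $x^0,\dots,x^k$. The method therefore chooses the same point $x^{k+1}$.

The condition $\tilde f(x^{k+1})\le\tilde f(x^k)$ forces $x^{k+1}-x^k\le2\gamma/L_0\le D/(2N)$. Thus $x^N\le D/2$ on the original problem, and

$$E_N\ge\frac{\gamma D}{2}=\min\left\{\frac\Delta2,\frac{L_0D^2}{8N}\right\}. \tag{A3.1}$$

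For $L_0=0$ the final bound is trivial.

*The lower bound for the constraints.* Write $x=(\xi,\omega)\in\mathbb R^{2N+2}\times\mathbb R$, and put

$$R=\frac D3,\qquad a=\frac{R}{\sqrt{N+1}},\qquad r=\frac{a}{6(N+1)},\qquad \gamma=\min\left\{Lr,\frac\sigma a\right\}.$$

Take

$$Q=\{|\xi|\le R,\ -R\le\omega\le0\},\qquad x^0=\bar x=0,\qquad f=0,\qquad h=\Delta\omega/R.$$

When the method chooses $x^k=(\xi^k,\omega^k)$, where $0\le k\le N$, select a unit vector $v_k$ orthogonal to $\xi^0,\dots,\xi^k$ and to $v_0,\dots,v_{k-1}$. Define

$$H_k(\xi)=\max_{0\le i\le k}\{\langle v_i,\xi\rangle-3ri\},\qquad \varphi_k(\xi)=\min_\zeta\left\{H_k(\zeta)+\frac{|\zeta-\xi|^2}{2r}\right\}.$$

Answer the evaluation according to the single constraint

$$\gamma\varphi_k(\xi)-2\sigma\omega/R-\sigma\le0. \tag{A3.2}$$

The function $H_k$ is convex and $1$-Lipschitz. Its Moreau envelope $\varphi_k$ is convex, has a $(1/r)$-Lipschitz gradient, and satisfies $H_k-r/2\le\varphi_k\le H_k$. The minimizing $\zeta$ lies within distance $r$ of $\xi$. Since $\varphi_k(0)\le0$ and $-\Delta\le h\le0$ on $Q$, each of these problems belongs to $\mathcal P$.

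For $i\ge k$ we have $\langle v_i,\xi^k\rangle=0$. Hence $H_N=H_k$ within distance $3r/2$ of $\xi^k$, and $\varphi_N=\varphi_k$ within distance $r/2$. All the answers are therefore those of the single problem with constraint (A3.2) for $k=N$.

For this problem, $\varphi_N(\xi^N)\ge-3rN-r/2\ge-a/2$. Admissibility of $x^N$ gives

$$\frac{\omega^N}{R}\ge-\frac12-\frac{\gamma a}{4\sigma}.$$

The vector $\hat\xi=-a\sum_{i=0}^Nv_i$ has norm $R$ and satisfies $\varphi_N(\hat\xi)\le-a$. Since $\gamma a\le\sigma$, the point $(\hat\xi,\hat\omega)$ with $\hat\omega/R=-1/2-\gamma a/(2\sigma)$ is admissible. Consequently,

$$E_N\ge\frac{\Delta\gamma a}{4\sigma}\ge\min\left\{\frac\Delta4,\frac{\Delta LD^2}{864\,\sigma N^2}\right\}. \tag{A3.3}$$

The larger of the bounds (A3.1) and (A3.3) is at least $c$ times expression (1.4). ∎
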